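\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage{hyperref}

\newcommand{\cl}{\phi}
\newcommand{\cs}{\mathcal{C}}
\newcommand{\imp}{\rightarrow}
\newcommand{\HQC}{\mathcal{Q}}
\renewcommand{\emptyset}{\varnothing}
\DeclareMathOperator{\ex}{ex}

\theoremstyle{plain}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\theoremstyle{definition}
\declaretheorem[name=Example]{example}

\title{Characterizing the optimum bases of a convex geometry\\ by a direct count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An implicational base is optimum when no equivalent base has a smaller total size.
Meunier, Nourine and Vilmin described the optimum and left-optimum bases of a finite convex geometry through the hitting sets of its quasi-closed hypergraphs.
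Their proof rests on the canonical base and on general theorems about optimum bases.
We prove the same characterization from the definitions, by a count that needs none of these results.
We then give short proofs of their two other theorems: a convex geometry whose quasi-closed hypergraphs have disjoint edges can be optimized in polynomial time, and this condition holds in the double-shelling, $D$-geometry, Carousel and acceptant cases.

\medskip\noindent
\textbf{Keywords:} convex geometries, implicational bases, optimum bases, quasi-closed sets.
\end{abstract}

\section{Introduction} \label{sec:intro}

A finite closure system can be specified by implications $A \imp B$, each requiring that a closed set which includes $A$ also includes $B$.
A collection of implications that specifies the system is an implicational base, and one system usually has many.
A base is \emph{minimum} if it has the fewest implications, \emph{left-optimum} if its premises have the least total size, and \emph{optimum} if its premises and conclusions together have the least total size.
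Section~\ref{sec:prelim} defines the terms used below.
Throughout, ground sets are finite and the void implication $\emptyset \imp \emptyset$ is disregarded.

For arbitrary closure systems, Maier~\cite{Mai80} showed that finding an optimum base is $\mathsf{NP}$-hard and that such a base is minimum.
The other links between the measures of size, among them the fact that an optimum base is left-optimum, come from Mannila and R\"aih\"a~\cite{MR83} and Ausiello et al.~\cite{ADS86}.
Guigues and Duquenne~\cite{GD86} built a canonical minimum base out of pseudo-closed sets, and Wild~\cite{Wil94} used it to describe the premises of optimum bases.
Later, Bichoupan~\cite{Bic23} recognized bases by testing them on quasi-closed sets, and deduced that the groups of implications attached to different essential sets can be chosen independently.
Related exchange results are proved by Boros et al.~\cite{BCM26}.

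In a convex geometry, the premises of an optimum base are known to be the sets of extreme points of the essential sets (see \cite[Corollary 13(b)]{Wil94} and \cite[Theorem 7]{Ada17}).
The conclusions were first optimized one class at a time: by Hammer and Kogan~\cite{HK95} for acyclic geometries, by Kashiwabara and Nakamura~\cite{KN13} for affine ones, and by Adaricheva~\cite{Ada17} for $D$-geometries, double-shelling geometries and geometries with the Carousel property.
A preprint of Bichoupan~\cite{Bic22} shows that the problem is $\mathsf{NP}$-hard over all convex geometries.
Meunier, Nourine and Vilmin~\cite{MNV26} then attached a hypergraph $\HQC(C)$ to each essential set $C$ and obtained the following description, which is their main theorem.

\begin{restatable}{theorem}{THMmain} \label{thm:main}
A collection $\Sigma$ of valid implications of a convex geometry is a left-optimum base if and only if
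\[
\Sigma = \{\ex(C) \imp T_C : C \text{ essential}\},
\]
where each $T_C$ is a hitting set of $\HQC(C)$.
It is an optimum base if and only if it has this form and each $T_C$ is a minimum hitting set.
\end{restatable}

Our contribution is a simpler proof of Theorem~\ref{thm:main}.
Besides Bichoupan's test, the proof in~\cite{MNV26}, the only one we know of, relies on:
\begin{itemize}[itemsep=0pt]
\item the Guigues--Duquenne theorem, together with the uniqueness of the pseudo-closed set spanning an essential set of a convex geometry;
\item Wild's description of the premises of a left-optimum base;
\item the theorems that optimum bases are left-optimum and that left-optimum bases are minimum.
\end{itemize}
We remove all three.
Instead of first reducing to bases with one implication per essential set, we bound the premises and the conclusions of an \emph{arbitrary} base from below.
The two bounds can be attained together, and Theorem~\ref{thm:main} is their equality case.
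Pseudo-closed sets, saturation and the canonical base do not appear.

The observations that feed the count are elementary and known, and we prove them in full.
Lemma~\ref{lem:minimal} and its proof are those of \cite[Lemma 1]{Bic23}, where the statement is traced to Caspard and Monjardet~\cite[Proposition 19]{CM03}.
That the conclusions attached to $C$ jointly hit $\HQC(C)$ is noted in \cite[Section 3]{MNV26}.
Bounding a size by disjoint families of implications that every base must meet is also a familiar idea; see Boros et al.~\cite{BCKK10}.
What we add is that these observations already suffice for the whole theorem.

We also recover the two other theorems of~\cite{MNV26}.
For the first, one pass of deletions is enough, and no minimization algorithm is called.

\begin{restatable}{theorem}{THMalgo} \label{thm:algo}
Given a base of a convex geometry in which every $\HQC(C)$ has pairwise disjoint edges, one can compute an optimum base in polynomial time.
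\end{restatable}

For the second, we keep the ideas of~\cite{MNV26} and~\cite{Ada17} and shorten the arguments, mainly through a description of quasi-closed sets by extreme points.

\begin{restatable}{theorem}{THMclasses} \label{thm:classes}
Let $C$ be an essential set of a convex geometry.
Then $\HQC(C)$ has:
\begin{enumerate}[label=(\arabic*), itemsep=0pt]
\item pairwise disjoint edges, if the geometry is double-shelling;
\item only singleton edges, if it is a $D$-geometry;
\item exactly one edge or only singleton edges, if it has the Carousel property;
\item exactly one edge, if it is acceptant.
\end{enumerate}
In particular, Theorem~\ref{thm:algo} applies to these four classes.
\end{restatable}

\paragraph{Paper Organization.}
Section~\ref{sec:prelim} fixes the terminology.
Section~\ref{sec:main} contains the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:disjoint}, which that proof does not use, deals with Theorems~\ref{thm:algo} and~\ref{thm:classes}.
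Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Preliminaries} \label{sec:prelim}

We write $Y + x$ for $Y \cup \{x\}$ and $Y - x$ for $Y \setminus \{x\}$.
\emph{Minimal} and \emph{maximal} refer to inclusion, and \emph{minimum} to cardinality.

\paragraph{Closure systems, quasi-closed sets.}
A \emph{closure system} $(X, \cs)$ is a family $\cs$ of subsets of $X$, the \emph{closed sets}, that contains $X$ and is stable under intersection.
The least closed set including $A$ is denoted by $\cl(A)$, and we say that $A$ \emph{spans} it.
A set $Q$ is \emph{quasi-closed} if it is not closed and
\[
\cl(A) \subseteq Q \quad\text{or}\quad \cl(A) = \cl(Q) \qquad \text{for every } A \subseteq Q.
\]
The set $C = \cl(Q)$ is then \emph{essential}, and $Q$ is a quasi-closed set \emph{of $C$}.
The \emph{quasi-closed hypergraph} $\HQC(C)$ has vertex set $C$ and an edge $C \setminus Q$ for each maximal quasi-closed set $Q$ of $C$.
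A \emph{hitting set} of $\HQC(C)$ is a subset of $C$ meeting every edge.
Equivalently, it is a subset of $C$ included in no quasi-closed set of $C$.

\paragraph{Convex geometries.}
A closure system is a \emph{convex geometry} if $\emptyset$ is closed and every closed set other than $X$ extends to a larger closed set by adding one element.
An element $e$ of a closed set $C$ is \emph{extreme} if $C - e$ is closed, and $\ex(C)$ is the set of these elements.
We need two standard facts~\cite{EJ85}.

\begin{lemma} \label{lem:cg}
Let $C$ be a closed set of a convex geometry.
\begin{enumerate}[label=(\arabic*), itemsep=0pt]
\item Every closed $K \subsetneq C$ is joined to $C$ by a chain of closed sets growing one element at a time.
\item A set $A$ spans $C$ if and only if $\ex(C) \subseteq A \subseteq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definition gives such a chain from $K$ to $X$.
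Intersecting it with $C$ and removing repetitions proves (1).
By (1), every closed proper subset of $C$ lies in $C - e$ for some $e \in \ex(C)$.
So a subset of $C$ fails to span $C$ exactly when it misses an extreme point, which is (2).
\end{proof}

\paragraph{Implicational bases.}
An \emph{implication} $A \imp B$ has a \emph{premise} $A \subseteq X$ and a \emph{conclusion} $B \subseteq X$.
A set $Y$ \emph{violates} it if $A \subseteq Y$ and $B \nsubseteq Y$.
The implication is \emph{valid} if no closed set violates it, that is, if $B \subseteq \cl(A)$.
A set \emph{satisfies} a collection $\Sigma$ of implications if it violates none of them.
The sets satisfying $\Sigma$ are stable under intersection.
We call $\Sigma$ a \emph{base} if these sets are exactly the closed sets.
Put
\[
\|\Sigma\|_\ell = \sum_{A \imp B \in \Sigma} |A|, \qquad \|\Sigma\|_r = \sum_{A \imp B \in \Sigma} |B|.
\]
A base is \emph{left-optimum} if it minimizes $\|\Sigma\|_\ell$ among all bases, and \emph{optimum} if it minimizes $\|\Sigma\|_\ell + \|\Sigma\|_r$.

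The implication $\emptyset \imp \emptyset$ can be added to any base at no cost, so Theorem~\ref{thm:main} requires that it be disregarded, as it tacitly is in~\cite{MNV26}.
In a convex geometry every other valid implication has a nonempty premise, because $\emptyset$ is closed.

\section{Optimum bases of convex geometries by counting} \label{sec:main}

We begin with a lemma that holds in every closure system.

\begin{lemma}[\cite{CM03,Bic23}] \label{lem:minimal}
A collection $\Sigma$ of valid implications that no quasi-closed set satisfies is a base.
\end{lemma}

\begin{proof}
Otherwise some non-closed set satisfies $\Sigma$; let $Q$ be a minimal one.
Let $A \subseteq Q$ with $\cl(A) \neq \cl(Q)$.
Then $Q \cap \cl(A)$ is a proper subset of $Q$ that satisfies $\Sigma$, so it is closed.
It includes $A$, hence $\cl(A) \subseteq Q$.
Thus $Q$ is quasi-closed, a contradiction.
\end{proof}

\THMmain*

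\begin{proof}
Call $\Sigma$ \emph{normal} if it has the displayed form, each $T_C$ being a hitting set.

\smallskip\noindent
\emph{Step 1: every normal collection is a base.}
Its implications are valid, since $T_C \subseteq C = \cl(\ex(C))$.
A quasi-closed set of $C$ includes $\ex(C)$ but not $T_C$, so it violates $\ex(C) \imp T_C$.
Lemma~\ref{lem:minimal} applies.

\smallskip\noindent
\emph{Step 2: what every base contains.}
Let $\Sigma$ be any base, let $C$ be essential, and let $\Sigma_C$ consist of the implications of $\Sigma$ whose premise spans $C$.
A quasi-closed set $Q$ of $C$ is not closed, so it violates some $A \imp B$ in $\Sigma$.
Then $A \subseteq Q$ and $\cl(A) \nsubseteq Q$, which forces $\cl(A) = C$.
Hence $\Sigma_C$ is nonempty, and the union of its conclusions is a subset of $C$ lying in no such $Q$, that is, a hitting set of $\HQC(C)$.
Moreover, every premise in $\Sigma_C$ includes $\ex(C)$ by Lemma~\ref{lem:cg}.

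\smallskip\noindent
\emph{Step 3: the count.}
Let $\tau(C)$ be the size of a minimum hitting set of $\HQC(C)$.
The collections $\Sigma_C$ are pairwise disjoint, so by Step 2 every base $\Sigma$ satisfies
\begin{equation} \label{eq:bounds}
\|\Sigma\|_\ell \;\geq \sum_{C \text{ essential}} |\ex(C)|
\qquad\text{and}\qquad
\|\Sigma\|_r \;\geq \sum_{C \text{ essential}} \tau(C).
\end{equation}
As premises are nonempty, the first bound is attained exactly when each $\Sigma_C$ is a single implication with premise $\ex(C)$ and $\Sigma$ contains nothing else.
By Step 2, this says that $\Sigma$ is normal.
A normal base attains the second bound exactly when every $T_C$ is minimum.
By Step 1, there is thus a base attaining both.
Therefore the left-optimum bases are those attaining the first bound, and the optimum bases are those attaining both.
\end{proof}

\begin{example}
Take four points $a, b, c, d$ in this order on a line, with the intervals as closed sets.
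The quasi-closed sets are $ac$, $bd$ and $ad$, and they span $abc$, $bcd$ and $abcd$.
Each of the three hypergraphs has one edge, namely $b$, $c$ and $bc$.
The bounds~\eqref{eq:bounds} read $\|\Sigma\|_\ell \geq 6$ and $\|\Sigma\|_r \geq 3$.
The two optimum bases consist of $ac \imp b$, $bd \imp c$ and one of $ad \imp b$, $ad \imp c$.
\end{example}

\section{The case of disjoint edges} \label{sec:disjoint}

Steps 1 and 2 above also justify a greedy algorithm.

\THMalgo*

\begin{proof}
Let $\Sigma$ be the given base and $\mathcal{S} = \{\cl(A) : A \imp B \in \Sigma\}$.
By Step 2, $\mathcal{S}$ contains every essential set.
By Steps 1 and 2, a collection
\[
\Gamma = \{\ex(C) \imp T_C : C \in \mathcal{S}\}, \qquad T_C \subseteq C,
\]
is a base if and only if $T_C$ is a hitting set of $\HQC(C)$ for every essential $C$.

Start from $T_C = C$.
Visit each element of each $T_C$ once, and delete it if $\Gamma$ remains a base.
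In the end, $T_C$ is empty if $C$ is not essential, and is a minimal hitting set otherwise.
A minimal hitting set of pairwise disjoint edges consists of one element of each edge, so it is minimum.
Discarding the implications with empty conclusion thus leaves an optimum base, by Theorem~\ref{thm:main}.

As for the running time, the least superset of a set that satisfies given implications is found in polynomial time by repeatedly adding the conclusion of a violated implication.
This computes $\mathcal{S}$ and the sets $\ex(C)$.
It also tests whether $\Gamma$ is a base: for each $A \imp B$ in $\Sigma$, the least superset of $A$ satisfying $\Gamma$ must include $B$.
\end{proof}

We come to the four classes, which are treated in one subsection each.

\THMclasses*

From now on, $C$ is an essential set of a convex geometry.
Its quasi-closed sets $Q$ satisfy $\ex(C) \subseteq Q \subsetneq C$.
In particular $C \neq \emptyset$, and so $\ex(C) \neq \emptyset$.
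The next lemma specializes the usual description of quasi-closed sets by their intersections with closed sets (see, e.g., \cite[Section 2]{Ada17}).

\begin{lemma} \label{lem:local}
Let $\ex(C) \subseteq Q \subsetneq C$.
Then $Q$ is quasi-closed if and only if $Q - e$ is closed for every $e \in \ex(C)$.
\end{lemma}

\begin{proof}
The set $Q$ spans $C$ and is not closed.
By Lemma~\ref{lem:cg}, its subsets that do not span $C$ are the subsets of the sets $Q - e$ with $e \in \ex(C)$.
So $Q$ is quasi-closed if and only if $\cl(Q - e) \subseteq Q$ for each such $e$.
As $\cl(Q - e) \subseteq C - e$, this inclusion says that $Q - e$ is closed.
\end{proof}

\subsection{Double-shelling convex geometries}

In the \emph{double-shelling} convex geometry of a poset $(X, \leq)$, a set is closed if, whenever it contains $x < y$, it includes $[x, y] = \{z : x \leq z \leq y\}$.
The role of connected components below goes back to Adaricheva~\cite{Ada17}.

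\begin{proof}[Proof of Theorem~\ref{thm:classes}(1)]
A quasi-closed set $Q$ of $C$ is not closed, so it contains some $x < y$ with $\cl(\{x, y\}) = [x, y] \nsubseteq Q$.
Hence $C = [x, y]$ and $\ex(C) = \{x, y\}$.
Let $I = C \setminus \{x, y\}$ and $Z \subsetneq I$.
The set $Z + x$ is closed exactly when $Z$ is a down-set of $I$, and $Z + y$ is closed exactly when $Z$ is an up-set of $I$.
By Lemma~\ref{lem:local}, $Z \cup \{x, y\}$ is therefore quasi-closed exactly when $Z$ is a union of connected components of the comparability graph of $I$.
So the edges of $\HQC(C)$ are these components.
\end{proof}

\subsection{\texorpdfstring{$D$-geometries}{D-geometries}}

Put $\cl^b(A) = \bigcup_{a \in A} \cl(\{a\})$.
A \emph{generator} of $y$ is a set $A$ with $y \in \cl(A) \setminus A$.
A minimal generator $A$ of $y$ is a \emph{$D$-generator} if $y \notin \cl^b(A)$ and $\cl^b(A)$ includes no other minimal generator of $y$.
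We write $y \mathrel{D} x$ if $x$ lies in a $D$-generator of $y$.
A \emph{$D$-geometry} is a convex geometry in which this relation has no directed cycle.

\begin{lemma} \label{lem:D}
In a convex geometry, a generator $Z$ of $y$ with $\cl^b(Z) = Z$ includes a $D$-generator of $y$.
\end{lemma}

\begin{proof}
Choose a minimal generator $A \subseteq Z$ of $y$ with $\cl(A)$ minimal.
We have $\cl^b(A) \subseteq Z \cap \cl(A)$.
So $y \notin \cl^b(A)$, and any minimal generator $A' \subseteq \cl^b(A)$ of $y$ spans $\cl(A)$.
Both $A$ and $A'$ then include the generator $\ex(\cl(A))$ of $y$, so both equal it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}(2)]
Let $Q$ be a maximal quasi-closed set of $C$.
As in~\cite{MNV26}, we try to enlarge $Q$ by an element of
\[
M = \{x \in C \setminus Q : \cl(\{x\}) \subseteq Q + x\}.
\]
If $e \in \ex(C)$, $y \in C \setminus Q$ and $(Q - e) + y$ is closed, then $y \in M$.
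So Lemma~\ref{lem:cg}(1), applied to the closed sets $Q - e \subsetneq C - e$, shows that $M \neq \emptyset$.
By acyclicity, there is $x \in M$ such that $y \mathrel{D} x$ holds for no $y \in M$.

Suppose that $Z = (Q - e) + x$ is not closed for some $e \in \ex(C)$.
Lemma~\ref{lem:cg}(1), applied to $Q - e \subsetneq \cl(Z)$, gives $y \in \cl(Z) \setminus (Q - e)$ such that $(Q - e) + y$ is closed.
Then $y \neq x$, and $y \in M$ because $\cl(Z) \subseteq C - e$.
Also $\cl^b(Z) = Z$, since $Q - e$ is closed and $\cl(\{x\}) \subseteq (Q + x) \cap (C - e) = Z$.
By Lemma~\ref{lem:D}, $Z$ includes a $D$-generator of $y$.
This generator cannot lie in the closed set $Q - e$, so it contains $x$.
Thus $y \mathrel{D} x$, a contradiction.

By Lemma~\ref{lem:local}, $Q + x$ is then quasi-closed or equal to $C$.
As $Q$ is maximal, $C \setminus Q = \{x\}$.
\end{proof}

\subsection{The Carousel property}

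A convex geometry has the \emph{Carousel property} if there is an $n$ such that, whenever $|A| \geq 2$ and $x, y \in \cl(A)$, some $A' \subsetneq A$ with $|A'| \leq n$ satisfies $x \in \cl(A' + y)$.
The first case below is the argument of~\cite{Ada17,MNV26}.

\begin{proof}[Proof of Theorem~\ref{thm:classes}(3)]
Let $Q$ be a maximal quasi-closed set of $C$.
Assume first that $|\ex(C)| \geq 2$, and suppose that $Q$ contains some $y \notin \ex(C)$.
Every $x \in C$ lies in $\cl(A' + y)$ for some $A' \subsetneq \ex(C)$.
The subset $A' + y$ of $Q$ misses an extreme point, so it does not span $C$, and $x \in Q$.
This contradicts $Q \neq C$.
Hence $Q = \ex(C)$, and there is exactly one edge.

Assume now that $\ex(C) = \{e\}$.
Lemma~\ref{lem:cg}(1), applied to $Q - e \subsetneq C - e$, gives $x \in C \setminus Q$ with $(Q - e) + x$ closed.
By Lemma~\ref{lem:local} and maximality, $C \setminus Q = \{x\}$.
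\end{proof}

\subsection{Acceptant convex geometries}

A convex geometry is \emph{acceptant} if, for some $q \geq 1$, every closed set $K$ has exactly $\min(q, |K|)$ extreme points.
We look at the same closed set as~\cite{MNV26}, but need no analysis of the closed sets it covers.

\begin{proof}[Proof of Theorem~\ref{thm:classes}(4)]
It suffices to show that any two quasi-closed sets $Q_1, Q_2$ of $C$ are comparable.
Since $\ex(C) \neq C$, we have $|\ex(C)| = q$.
Fix $e \in \ex(C)$ and let $K = \cl((Q_1 \cup Q_2) - e) \subseteq C - e$.
Each of the $q - 1$ points $f \in \ex(C) - e$ lies in $Q_1 \cap Q_2$, and is extreme in $K$ because $K - f = K \cap (C - f)$.
There is at most one further extreme point of $K$, and it lies in $Q_1 \cup Q_2$ by Lemma~\ref{lem:cg}.
So $\ex(K) \subseteq Q_1$, say.
As $Q_1$ is quasi-closed and $\cl(\ex(K)) = K \neq C$, we get $K \subseteq Q_1$.
Hence $Q_2 \subseteq K + e \subseteq Q_1$.
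\end{proof}

\section{Discussion} \label{sec:discussion}

We obtained the characterization of Meunier, Nourine and Vilmin as the equality case of the bounds~\eqref{eq:bounds}.
For convex geometries, the general facts on sizes used in the original proof now come out as consequences.
An optimum base attains both bounds, so it minimizes $\|\cdot\|_\ell$ and $\|\cdot\|_r$ separately.
A left-optimum base has one implication per essential set, so it is minimum by Step 2.
The count also remains valid if the elements of $X$ carry positive weights and cardinality is replaced by weight throughout.

The argument does not reprove those facts for arbitrary closure systems.
It depends on one premise, $\ex(C)$, spanning $C$ and lying in every spanning set of $C$.
This already fails for the system with base $\{a \imp b, b \imp a\}$, whose only essential set needs two implications.
Finally, we have not addressed the question, raised in~\cite{MNV26}, of recognizing from a base whether the hypothesis of Theorem~\ref{thm:algo} holds.

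\begin{thebibliography}{B\v{C}KK10}

\bibitem[Ada17]{Ada17}
K.~Adaricheva.
Optimum basis of finite convex geometry.
\emph{Discrete Applied Mathematics}, 230:11--20, 2017.

\bibitem[ADS86]{ADS86}
G.~Ausiello, A.~D'Atri, and D.~Sacc\`a.
Minimal representation of directed hypergraphs.
\emph{SIAM Journal on Computing}, 15(2):418--431, 1986.

\bibitem[B\v{C}KK10]{BCKK10}
E.~Boros, O.~\v{C}epek, A.~Kogan, and P.~Ku\v{c}era.
Exclusive and essential sets of implicates of Boolean functions.
\emph{Discrete Applied Mathematics}, 158(2):81--96, 2010.

\bibitem[B\v{C}M26]{BCM26}
E.~Boros, O.~\v{C}epek, and K.~Makino.
A polynomial time approximation for the minimization of implication systems and Horn CNFs.
arXiv:2611.20239, 2026.

\bibitem[Bic22]{Bic22}
T.~Bichoupan.
Complexity results for implication bases of convex geometries.
arXiv:2211.08524, 2022.

\bibitem[Bic23]{Bic23}
T.~Bichoupan.
Independence of essential sets in finite implication bases.
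arXiv:2304.06837, 2023.

\bibitem[CM03]{CM03}
N.~Caspard and B.~Monjardet.
The lattices of closure systems, closure operators, and implicational systems on a finite set: a survey.
\emph{Discrete Applied Mathematics}, 127:241--269, 2003.

\bibitem[EJ85]{EJ85}
P.~H. Edelman and R.~E. Jamison.
The theory of convex geometries.
\emph{Geometriae Dedicata}, 19(3), 1985.

\bibitem[GD86]{GD86}
J.-L. Guigues and V.~Duquenne.
Familles minimales d'implications informatives r\'esultant d'un tableau de donn\'ees binaires.
\emph{Math\'ematiques et Sciences Humaines}, 95:5--18, 1986.

\bibitem[HK95]{HK95}
P.~L. Hammer and A.~Kogan.
Quasi-acyclic propositional Horn knowledge bases: optimal compression.
\emph{IEEE Transactions on Knowledge and Data Engineering}, 7(5):751--762, 1995.

\bibitem[KN13]{KN13}
K.~Kashiwabara and M.~Nakamura.
The prime stems of rooted circuits of closure spaces and minimum implicational bases.
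\emph{Electronic Journal of Combinatorics}, 20(1):P22, 2013.

\bibitem[Mai80]{Mai80}
D.~Maier.
Minimum covers in the relational database model.
\emph{Journal of the ACM}, 27(4):664--674, 1980.

\bibitem[MNV26]{MNV26}
A.~Meunier, L.~Nourine, and S.~Vilmin.
Characterizing the optimum bases of a convex geometry using quasi-closed hypergraphs.
arXiv:2603.14615, 2026.

\bibitem[MR83]{MR83}
H.~Mannila and K.-J. R\"aih\"a.
On the relationship of minimum and optimum covers for a set of functional dependencies.
\emph{Acta Informatica}, 20:143--158, 1983.

\bibitem[Wil94]{Wil94}
M.~Wild.
A theory of finite closure spaces based on implications.
\emph{Advances in Mathematics}, 108(1):118--139, 1994.

\end{thebibliography}

\end{document}
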